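\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\hh}{\operatorname{ht}}
\newcommand{\diag}{\operatorname{diag}}

\title{A single exponential Positivstellensatz and its application to Yuan's Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a non-negative real polynomial in $n$ variables of degree at most $d$, $d\geq2$, is a sum of squares of rational functions of degree $d^{O(n^5)}$. We deduce that an infeasible system of $m$ equations and inequalities of degree at most $d$ has a Positivstellensatz certificate of degree $d^{O((n+m)^6)}$. The bounds do not depend on the coefficients. To our knowledge, the best previous bounds of this kind are towers of five exponentials. We apply the results to extend Yuan's Lemma to any number of matrices and any polyhedral cone, with the convex combination replaced by a polynomial identity of single exponential degree. Under the Mangasarian-Fromovitz constraint qualification, this certifies the second-order optimality condition on the whole critical cone, without rank assumptions.

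{\bf Keywords:} Hilbert's 17th problem, Positivstellensatz, quadratic forms, second-order optimality conditions.
\end{abstract}

\section{Introduction}

Second-order optimality conditions with non-unique Lagrange multipliers assert that a system of strict quadratic inequalities has no solution. For two quadratic forms, Yuan's Lemma \cite{yuan} provides a short certificate of this fact, namely, a positive semidefinite convex combination of the matrices. Following Baccari and Trad \cite{bt}, Haeser \cite{haeser} obtained the same certificate for matrix sets of rank at most $2$ on first-order cones. Song and Xia \cite{sx} reached rank $3$, in dimension at least $3$, when some linear combination is positive definite. In general, no such convex combination exists.

What always exists is a polynomial identity involving sums of squares. It is given by the Positivstellensatz of Krivine and Stengle \cite{krivine,stengle}, which extends Artin's solution \cite{artin} of Hilbert's 17th problem. The question studied in this paper is how large the degree of this identity must be.

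The best general answer that we know is due to Lombardi, Perrucci and Roy \cite{lpr}. They write a non-negative polynomial of degree $d$ in $n$ variables as a sum of squares of rational functions of degree at most
$$2^{2^{2^{d^{4^n}}}},$$
and they give a tower of the same height for the Positivstellensatz. The lower bounds are far smaller: linear in $n$ for Hilbert's problem \cite{bgp}, and exponential in $n$ for the Positivstellensatz \cite{gv}. For $n=2$, a polynomial bound goes back to Hilbert \cite{hilbert}. There are also many bounds in terms of a positivity margin, see \cite{reznick} and the recent works \cite{hvz,optimal,zg}, but they tend to infinity as the margin tends to zero.

We replace the tower by a single exponential. In Section 2 we study sign conditions in a function field that cannot be refuted in low degree. In Section 3 we prove the bound $d^{O(n^5)}$ for Hilbert's 17th problem. In Section 4 we deduce the bound $d^{O((n+m)^6)}$ for systems of $m$ conditions. Section 5 applies this to Yuan's Lemma and to second-order optimality conditions, and Section 6 has some concluding remarks.

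As in \cite{lpr}, the plan is to follow a proof of infeasibility while keeping track of degrees. Most tools are classical: Siegel's lemma, the transfer of quadratic forms \cite{lam}, Hermite's root counting and the critical point method \cite{bpr}, and Thom encodings \cite{cr}. We also use Forster's bound on sign-rank \cite{forster} and hashing by random parities \cite{vv}. The improvement comes from three facts. For fixed $n$, a case analysis on many signs has polynomial cost (Lemma \ref{signs}). So does the adjunction of a real root (Lemma \ref{root}). Finally, a root that cannot be refuted in low degree can be made irrefutable in high degree (Lemma \ref{amplify}), so that these costs do not accumulate along a descent.

{\bf Notation:} SOS means sum of squares. For a vector $g$ and an index set $I$ we write $g^I=\prod_{i\in I}g_i$. The rank of a set of matrices is the dimension of its span. Constants implicit in $O(\cdot)$ are absolute. When $O(\cdot)$ occurs in a hypothesis, we mean that the statement holds once the constant is large enough.

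\section{Sign Conditions of Bounded Height}

Let $F_0=\R(x_1,\dots,x_n)$ and let $\Omega$ be its algebraic closure. By a field we mean a finite extension of $F_0$ inside $\Omega$. For a finite family $a$ in $\Omega$, let $\hh(a)$ be the logarithmic Weil height of the projective point $(1:a)$ \cite[Chapter 3]{lang}. We use the following standard facts. Since all absolute values involved are non-archimedean, none of them depends on the number of members of the families.

\begin{itemize}
\item If $a$ lies in $F_0$, then $\hh(a)$ is the least bound on the degrees of a common denominator and of the corresponding numerators. The height is invariant under conjugation over $F_0$, and $\hh(1/t)=\hh(t)$ for a single $t\neq0$.
\item If each member of $b$ is a real polynomial of degree at most $e_i$ in the family $a^i$, for $i=1,\dots,k$, then $\hh(b)\leq\sum_ie_i\hh(a^i)$.
\item The roots of a non-zero polynomial with coefficients $a$ form a family of height at most $\hh(a)$.
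\end{itemize}

Throughout, $N\geq\max\{2,n\}$ and $H\geq1$. A field has {\it size} at most $N$ if it has degree at most $N$ over $F_0$ and is generated by a family of height at most $N$. A vector, matrix or polynomial has size at most $N$ if it has at most $N$ entries or coefficients, zeros included, and they form a family of height at most $N$.

Determinants, inverses, eigenvalues and monic factors of objects of size at most $N$ have size $N^{O(1)}$. A field of size at most $N$ has a basis over $F_0$ of size at most $N^2$, made of monomials in the generators. If an extension $E/F$ has a basis of size at most $N$, then the coordinates of any family $a$ in $E$ have height at most $N^{O(1)}(\hh(a)+1)$. To see this, apply all $F$-embeddings of $E$ and use Cramer's rule.

\begin{definition}
For a finite subset $T$ of a field $F$, let $\langle T\rangle$ be the set of products $t_1\cdots t_kp^2$ with $k\geq0$, $t_i\in T$ and $p\in F$. A {\it refutation} of $(F,T)$ consists of a set $T_0\subseteq T$ and an identity
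$$1+u_1+\dots+u_M=0,\qquad u_k\in\langle T_0\rangle.$$
Its height is $\hh(u_1,\dots,u_M)+\sum_{t\in T_0}\hh(t)$, and $M$ is unrestricted. The pair $(F,T)$ is {\it $H$-consistent} if it has no refutation of height at most $H$.
\end{definition}

One should think of $T$ as a set of elements declared to be non-negative. An operation has {\it loss} $L$ if it turns $LH$-consistent pairs into $H$-consistent ones. Consistency is preserved by shrinking $F$ and $T$, and by conjugation over $F_0$. We use two more rules.

\begin{itemize}
\item[(R1)] If $\sum_ku_k=0$ with $u_k\in\langle T_0\rangle$ not all zero, then division by a non-zero term gives a refutation of height at most $2\hh(u)+\sum_{t\in T_0}\hh(t)$.
\item[(R2)] If $w=\sum_kw_k$ with $w_k\in\langle T_0\rangle$, $T_0\subseteq T$ and $\hh(w_1,w_2,\dots)+\sum_{t\in T_0}\hh(t)\leq N$, then $w$ can be added to $T$ with loss $3N$. Indeed, in a refutation one replaces each non-zero term $u=wu'$ by the terms $uw_k/w$.
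\end{itemize}

We start with case analysis. Forster's theorem \cite{forster} states that if $A$ is a $k\times l$ matrix with entries $\pm1$, then every real matrix with the same signs has rank at least $\sqrt{kl}/\|A\|_2$.

\begin{lemma}\label{signs}
Let $F$ and $g\in(F\setminus\{0\})^s$ have size at most $N$. For $\sigma\in\{\pm1\}^s$, write $\sigma g=\{\sigma_1g_1,\dots,\sigma_sg_s\}$.
\begin{itemize}
\item[(a)] The set $\mathcal S$ of all $\sigma$ such that $(F,\sigma g)$ is $3N^2$-consistent has at most $N^{O(n)}$ elements.
\item[(b)] If $(F,T)$ is $N^{O(n)}H$-consistent, then $(F,T\cup\sigma g)$ is $H$-consistent for some $\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The family of all products $g^I$ has height at most $N^2$. Over a common denominator, its coordinates over $F_0$ are polynomials of degree $N^{O(1)}$. Hence its real span $V$ has dimension at most $N^{O(n)}$.

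Let $\sigma\in\mathcal S$. By (R1), no convex combination of the elements $\sigma^Ig^I$ vanishes. Thus, there is a linear functional $\ell_\sigma$ on $V$ such that $\ell_\sigma(g^I)$ has sign $\sigma^I$ for all $I$. The $|\mathcal S|\times2^s$ matrix $(\ell_\sigma(g^I))$ has rank at most $\dim V$. Its sign matrix $(\sigma^I)$ has orthogonal rows, hence norm $2^{s/2}$. Forster's theorem gives $|\mathcal S|\leq(\dim V)^2$.

(b) Suppose that $T\cup\{t\}$ and $T\cup\{-t\}$ have refutations $1+a+b=0$ and $1+a'+b'=0$. Here the terms of $a$ and $a'$ lie in $\langle T\rangle$, those of $b$ in $t\langle T\rangle$, and those of $b'$ in $-t\langle T\rangle$. Then $1+a+a'+aa'-bb'=0$ is a refutation of $T$, whose height is at most the sum of the two heights.

We may assume $H\geq3N^2$. Choose $\sigma_1,\sigma_2,\dots$ in turn, and stop a branch as soon as it has a refutation of height at most $H$. By (a), the resulting binary tree has at most $N^{O(n)}$ nodes at each depth. If all branches are stopped, then merging the refutations from the leaves to the root gives a refutation of $(F,T)$ of height $N^{O(n)}H$.
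\end{proof}

The next lemma is where the exponential size of some matrices below is shown to be harmless: its bound does not depend on $M$.

\begin{lemma}\label{isotropic}
Let $F$ have size at most $N$. Let $D=\diag(s_1t_1,\dots,s_Mt_M)$, where $0\neq t_i\in\langle T_0\rangle$, $s_i=\pm1$ and $|\sum_is_i|\geq M/N$. Suppose that $y^\top Dy$ vanishes on the kernel of a matrix $\Phi$ over $F$ of rank $M/2$, and that $\hh(D,\Phi)+\sum_{t\in T_0}\hh(t)\leq H$. Then $(F,T_0)$ has a refutation of height $N^{O(1)}H$.
\end{lemma}

\begin{proof}
We may assume that at least $(1+1/N)M/2$ of the signs are positive. We look for $y\neq0$ in $\ker\Phi$ supported on these coordinates. This means solving $M/2$ linear equations. Expand them in a basis of $F$ over $F_0$ and clear denominators. We obtain a system over $\R[x]$ with coefficients of degree at most an integer $H'=N^{O(1)}H$, and with at least $1+1/N$ times as many unknowns as equations. For $e=2nNH'$,
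$$\binom{e+H'+n}{n}\Big/\binom{e+n}{n}\leq\Big(1+\frac{H'}e\Big)^n<1+\frac1N.$$
By counting real dimensions, there is a non-zero polynomial solution of degree at most $e$. Then $\sum_it_iy_i^2=0$, and (R1) applies.
\end{proof}

A {\it $T$-diagonalization} of a non-singular symmetric matrix $B$ over $F$ is a congruence $U^\top BU=\diag(s_it_i)$ with $s_i=\pm1$ and $t_i\in T\cup\{1\}$. Its size is the size of $U$, and its {\it signature} is $\sum_is_i$.

If $B$ has size at most $N$, then a generic real congruence makes its leading principal minors non-zero, so $B$ is diagonalized by a matrix of size $N^{O(1)}$. By Lemma \ref{signs}, if $F$ has size at most $N$, we can enlarge $T$ with loss $N^{O(n)}$ so that $N$ given matrices of this size all have $T$-diagonalizations of size $N^{O(1)}$.

We also have a {\it law of inertia}: if $(F,T)$ is $N^{O(1)}$-consistent, then two $T$-diagonalizations $U,U'$ of $B$ of size at most $N$ have the same signature. This follows from Lemma \ref{isotropic} with $D=\diag(U^\top BU,-U'^\top BU')$ and $\Phi=[\,U\ \ {-U'}\,]$.

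\begin{lemma}\label{root}
Let the field $F$, the square matrices $B,Y$ over $F$, and $g_1,\dots,g_r\in F[y]$ have size at most $N$, with $2^r\leq N$ and with $B$ and $BY$ symmetric. Suppose that the matrices $B_J=Bg^J(Y)$, $J\subseteq\{1,\dots,r\}$, are non-singular, and that they have $T$-diagonalizations of size at most $N$ whose signatures have a non-zero sum. If $(F,T)$ is $N^{O(1)}H$-consistent, then $(F(\xi),T\cup\{g_1(\xi),\dots,g_r(\xi)\})$ is $H$-consistent for some eigenvalue $\xi$ of $Y$.
\end{lemma}

\begin{proof}
Suppose that for each eigenvalue $\xi$ there is a refutation of height at most $H$. Let $T_1$ be the set of non-zero elements of $T$ used in them, so that $\sum_{t\in T_1}\hh(t)\leq NH$. Write each non-zero term as $t\,g^J(\xi)p(\xi)^2$, where $t$ is a product of distinct elements of $T_1$ and $p\in F[y]$ has degree less than $[F(\xi):F]$. The coefficients of all these $p$ form a family of height $N^{O(1)}H$.

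Replacing $\xi$ by $y$, each refutation becomes a polynomial vanishing at $\xi$. The product of these polynomials, over all eigenvalues with multiplicity, vanishes at $Y$. Let $w_1,\dots,w_q$ be the matrices $g_i(Y)$ and the scalar matrices given by $T_1$. Expanding the product and absorbing squares, we obtain
\begin{equation}\label{relation}
I+\sum_{k=1}^Mw^{S_k}Z_k^2=0,
\end{equation}
where $S_k\subseteq\{1,\dots,q\}$, $Z_k\in F[Y]$, and the entries of all $Z_k$ form a family of height $N^{O(1)}H$.

Take real symmetric anticommuting matrices $e_0,\dots,e_M$ with $e_k^2=I$, of some order $l$. Let $\kappa$ be the order of $B$. On $F^\kappa\otimes(F^2)^{\otimes q}\otimes F^l$ consider the block diagonal form $\mathcal B$ with blocks $Bw^S$, $S\subseteq\{1,\dots,q\}$, each repeated $l$ times. Let $G_i$ act by $\left(\begin{smallmatrix}0&w_i\\I&0\end{smallmatrix}\right)$ on $F^\kappa$ tensored with the $i$-th factor $F^2$. The operators $G_i$ and $Z_k$ commute with each other and with the $e_k$, which act on $F^l$. All of them are self-adjoint for $\mathcal B$, and $G_i^2=w_i$. Hence
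$$\Phi=e_0+\sum_{k=1}^MZ_kG^{S_k}e_k$$
is self-adjoint, $\Phi^2=0$ by \eqref{relation}, and $e_0\Phi+\Phi e_0=2I$. It follows that the kernel of $\Phi$ equals its image, has half the dimension of the space, and is totally isotropic for $\mathcal B$.

Each block of $\mathcal B$ is some $B_J$ times a product of distinct elements of $T_1$, and all $J$ occur equally often. Diagonalize the blocks with the given congruences. The absolute value of the resulting signature is at least $1/(2^r\kappa)\geq N^{-2}$ times the dimension, and all the entries involved form a family of height $N^{O(1)}H$. Lemma \ref{isotropic} gives a refutation of $(F,T)$ of height $N^{O(1)}H$, which is a contradiction.
\end{proof}

A first consequence is an intermediate value theorem for matrices.

\begin{lemma}\label{ivt}
Let $F$, the elements $\alpha\neq\beta$ of $F$, and the symmetric matrix polynomial $M(v)$ over $F$ have size at most $N$. Suppose that $M(\alpha)$ and $M(\beta)$ are non-singular and have $T$-diagonalizations of size at most $N$ with different signatures. If $(F,T)$ is $N^{O(1)}H$-consistent, then $(F(\xi),T\cup\{(\xi-\alpha)(\beta-\xi)\})$ is $H$-consistent for some root $\xi$ of $\det M$.
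\end{lemma}

\begin{proof}
Write $M(\alpha+(\beta-\alpha)s)=\sum_{k=0}^eM_ks^k$. Let $R(s)$ be the symmetric matrix, affine in $s$, of the quadratic form
$$\sum_{k=0}^ey_0^\top M_ky_k+\sum_{k=1}^ez_k^\top(y_k-sy_{k-1}).$$
The substitution $y_k'=y_k-sy_{k-1}$, $z_k'=z_k+\sum_{i\geq k}s^{i-k}M_iy_0$, for $k\geq1$, has determinant one. It turns the form into $y_0^\top(\sum_kM_ks^k)y_0+\sum_kz_k'^\top y_k'$. Thus $R(0)$ and $R(1)$ have $T$-diagonalizations of size $N^{O(1)}$ with different signatures.

Apply Lemma \ref{root} with $B=R(0)$, $Y=R(0)^{-1}R(1)$, $r=1$ and $g_1(y)=-y$. It gives an eigenvalue $\eta$ such that $-\eta$ can be added to $T$. In particular, $\eta\neq1$. The matrix $R(s)$ is singular at $s=1/(1-\eta)$, so $\xi=\alpha+(\beta-\alpha)s$ is a root of $\det M$. Since $(\xi-\alpha)(\beta-\xi)=-\eta s^2(\beta-\alpha)^2$, the result follows from (R2).
\end{proof}

We now turn to Thom encodings. A root $\xi$ of a monic polynomial $P$ of degree $k$ is {\it regular} if $P^{(i)}(\xi)\neq0$ for $i=1,\dots,k$. For $\sigma\in\{\pm1\}^k$ let
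$$T(\xi,\sigma)=\{\sigma_iP^{(i)}(\xi)\mid i=1,\dots,k\},\qquad\iota(\sigma)=\sum_{i=1}^{k-1}2^i\sigma_i\sigma_{i+1}.$$
If $Q$ is monic and squarefree, then all its roots are regular roots of
\begin{equation}\label{regular}
P(y)=Q(y)(y-c)^{\deg Q}
\end{equation}
for all but finitely many $c\in\R$. Indeed, the Taylor coefficients of $Q$ of orders $1$ and $\deg Q$ at a root $\xi$ are non-zero, so each $P^{(i)}(\xi)$ is a non-zero polynomial in $\xi-c$.

The following is Thom's lemma. Identities of the kind used in its proof appear in \cite{lpr} as generalized Taylor formulas.

\begin{lemma}\label{thom}
Let $F$ and the monic polynomial $P\in F[y]$ have size at most $N$, and let $\xi\neq\xi'$ be regular roots of $P$ in $F$. If $T(\xi,\sigma)\cup T(\xi',\sigma')\cup\{\xi'-\xi\}$ is $N^{O(1)}$-consistent in $F$, then $\iota(\sigma)<\iota(\sigma')$.
\end{lemma}

\begin{proof}
Suppose $\iota(\sigma)\geq\iota(\sigma')$. Consistency gives $\sigma_k=\sigma_k'=1$. Let $i$ be the largest index with $\sigma_i\neq\sigma_i'$, or $i=0$ if there is none. If $i>0$, then $\sigma_i=\sigma_{i+1}=-\sigma_i'$.

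Let $\delta=\xi'-\xi$, and let $b^j_0,\dots,b^j_{k-j}$ be the Bernstein coefficients of $P^{(j)}$ between $\xi$ and $\xi'$. They satisfy
$$b^j_0=P^{(j)}(\xi),\qquad b^j_{k-j}=P^{(j)}(\xi'),\qquad b^j_{l+1}-b^j_l=\delta\,b^{j+1}_l/(k-j).$$
For $j>i$, each $\sigma_jb^j_l$ is a non-empty sum of positive real multiples of elements $\delta^et$, with $e\leq k-j$ and $t\in T(\xi,\sigma)\cup T(\xi',\sigma')$. This follows by downward induction on $j$, starting from $l=0$ if $\sigma_j=\sigma_{j+1}$, and from $l=k-j$ otherwise.

Therefore $\sigma_{i+1}(P^{(i)}(\xi')-P^{(i)}(\xi))$ is also such a sum, with $e\leq k$. But it equals $0$ if $i=0$, and $-\sigma_i'P^{(i)}(\xi')-\sigma_iP^{(i)}(\xi)$ if $i>0$. Now (R1) gives a contradiction.
\end{proof}

The next lemma is the key step. Its threshold $L$ does not depend on $H$.

\begin{lemma}\label{amplify}
There is $L=N^{O(n^2)}$ with the following property. Let $F$ and the monic polynomial $P\in F[y]$ have size at most $N$. If $H\geq L$ and $(F,T)$ is $LH$-consistent, then there is an $H$-consistent pair $(F,T')$ with $T\subseteq T'$ such that, for every regular root $\xi$ of $P$:
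\begin{itemize}
\item[(a)] whenever $(F(\xi),T'\cup T(\xi,\sigma))$ is $L$-consistent, it is $H$-consistent;
\item[(b)] the trace form of $F(\xi)/F$, in the basis of powers of $\xi$, has a $T'$-diagonalization of size $N^{O(1)}$ with non-negative signature.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\xi$ and let $E=F(\xi)$. Let $\mathcal S$ be the set of Lemma \ref{signs}(a) for $E$ and $P'(\xi),\dots,P^{(k)}(\xi)$, which have size $N^{O(1)}$. If $\sigma\neq\sigma'$, then $\sigma^I\neq\sigma'^I$ for exactly half of the sets $I$. By random choice, there are $I_1,\dots,I_r$ with $2^r\leq N^{O(n)}$ such that $\pi(\sigma)=(\sigma^{I_1},\dots,\sigma^{I_r})$ is injective on $\mathcal S$. Let $g_j=\prod_{i\in I_j}P^{(i)}$. By (R1) and conjugation, the following holds for every conjugate $\xi'$ of $\xi$ over $F$ and every $\alpha\in\{\pm1\}^r$.
\begin{itemize}
\item[($*$)] If $T(\xi',\sigma)\cup\{\alpha_jg_j(\xi')\}_{j=1}^r$ is $N^{O(1)}$-consistent in $F(\xi')$, then $\sigma\in\mathcal S$ and $\pi(\sigma)=\alpha$.
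\end{itemize}

Let $B$ be the matrix of the trace form of $E/F$ and let $Y$ be multiplication by $\xi$. With loss $N^{O(n^2)}$, enlarge $T$ to $T'$ so that all the matrices $B_J=Bg^J(Y)$, for all regular roots $\xi$, have $T'$-diagonalizations of size $N^{O(1)}$. Denote their signatures by $\tau_J$, and define
$$\nu(\alpha)=2^{-r}\sum_J\alpha^J\tau_J.$$

{\it Claim 1: if $\nu(\alpha)\neq0$, then $(E,T'\cup T(\xi,\sigma))$ is $H$-consistent for some $\sigma\in\mathcal S$ with $\pi(\sigma)=\alpha$.} Apply Lemma \ref{root} to the polynomials $\alpha_jg_j$. By conjugation, we may assume that the eigenvalue it gives is $\xi$. Choose $\sigma$ by Lemma \ref{signs}(b) and use ($*$). These steps have loss $N^{O(n)}$.

{\it Claim 2: if $(E,T'\cup T(\xi,\sigma))$ is $L$-consistent, then $\sigma\in\mathcal S$ and $\nu(\pi(\sigma))=1$.} Clearly $\sigma\in\mathcal S$. Let $\alpha=\pi(\sigma)$, and let $(y-\xi)Q_1(y)$ be the minimal polynomial of $\xi$ over $F$. Since $E\otimes_FE\cong E\times E[y]/(Q_1)$, a congruence over $E$ of size $N^{O(1)}$ turns $B_J$ into $\diag(g^J(\xi),B'g^J(Y'))$. Here $B'$ is the trace form of $E[y]/(Q_1)$ and $Y'$ is multiplication by $y$.

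With loss $N^{O(n^2)}$, add signs in $E$ so that all these blocks are diagonalized. By (R1), $g^J(\xi)$ gets the sign $\alpha^J$. If $\tau_J'$ is the signature of the second block, the law of inertia gives
$$\nu(\alpha)=1+2^{-r}\sum_J\alpha^J\tau_J'.$$
Suppose that the last sum is not zero. By Lemma \ref{root}, we can adjoin a root $\xi'\neq\xi$ of $Q_1$ and add all $\alpha_jg_j(\xi')$. By Lemma \ref{signs}(b), we can also add some $T(\xi',\sigma')$ and one of $\pm(\xi'-\xi)$. For large enough $L=N^{O(n^2)}$, the result is still $N^{O(1)}$-consistent. Then ($*$) gives $\sigma'=\sigma$, which contradicts Lemma \ref{thom}.

Part (a) follows from Claim 2, Claim 1 and the injectivity of $\pi$. Since $H\geq L$, the claims also show that $\nu(\alpha)\in\{0,1\}$ for all $\alpha$. Hence $\tau_\emptyset=\sum_\alpha\nu(\alpha)\geq0$, which is (b).
\end{proof}

\begin{corollary}\label{hermite}
Let $F$ and the monic squarefree polynomial $Q\in F[y]$ have size at most $N$, and let $(F,T)$ be $N^{O(n^2)}$-consistent. If $Q$ has a root in $F$, then every $T$-diagonalization of size at most $N$ of the trace form of $F[y]/(Q)$ has positive signature.
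\end{corollary}

\begin{proof}
A congruence of size $N^{O(1)}$ splits the form into the trace forms of the irreducible factors of $Q$. Apply Lemma \ref{amplify}(b) to the polynomial \eqref{regular}. Each factor contributes a non-negative signature, and a linear factor contributes $1$. The law of inertia concludes the proof.
\end{proof}

\section{Hilbert's 17th Problem}

Let $d\geq6$ be even, and consider a real polynomial
\begin{equation}\label{fermat}
f=x_1^d+\dots+x_n^d+f_1,\qquad\deg f_1<d.
\end{equation}
We will imitate, one coordinate at a time, the proof that every value of $f$ is bounded below by a critical value.

Note that $f+\gamma$ is SOS for all large $\gamma\in\R$. Indeed, by Hurwitz's theorem \cite{hurwitz}, $\sum_{i=0}^nk_ix_i^d-d\prod_{i=0}^nx_i^{k_i}$ is SOS for non-negative integers $k_i$ with sum $d$. After scaling the variables and setting $x_0=1$, this absorbs each term of $f_1$ into a constant plus a small multiple of $\sum_ix_i^d$.

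For $1\leq j\leq n$ and $a'\in\Omega^{j-1}$, define a curve and its special points by
\begin{align*}
\Gamma(a')&=\{z\in\Omega^n\mid(z_1,\dots,z_{j-1})=a',\ \partial_if(z)=0\mbox{ for }i>j\},\\
Z(a')&=\{z\in\Gamma(a')\mid\partial_jf(z)\det(\partial_i\partial_kf(z))_{i,k>j}=0\}.
\end{align*}
Algebraic independence is always meant over $\R$.

\begin{lemma}\label{generic}
For $f_1$ in a dense set, the following holds for all $j$. If the coordinates of $a'$ are algebraically independent, then $Z(a')$ is finite and $f$ is injective on it.
\end{lemma}

\begin{proof}
Let $e=n-j+1$. Polynomials of degree at most $5$ in $x_j,\dots,x_n$ realize arbitrary $2$-jets at two distinct points. Thus, for a given point with first coordinates $a'$, membership in $Z(a')$ is a condition of codimension $e$ on $f_1$. For two distinct points, membership together with equality of the values of $f$ has codimension $2e+1$. The points depend on $e$ and $2e$ parameters, respectively. Hence the conclusion holds whenever $\Delta_j(f_1,a')\neq0$, for some non-zero polynomial $\Delta_j$. It suffices to choose $f_1$ so that no $\Delta_j(f_1,\cdot)$ vanishes identically.
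\end{proof}

From now on $f$ is as in Lemma \ref{generic}. If $a'$ as in that lemma lies in $F$, then $Z(a')$ is stable under conjugation over $F$. Hence $F(z)=F(f(z))$ for all $z\in Z(a')$.

We need a bound on heights. Suppose that $z_1,\dots,z_k$ are algebraically independent, and that either $z\in Z(z_1,\dots,z_k)$ or $\partial_if(z)=0$ for all $i>k$. By Lemma \ref{generic} or by \eqref{fermat}, the remaining coordinates form an isolated solution of $n-k$ equations whose degrees have product at most $nd^n$. So $z$ is a generic point of a $k$-dimensional component of their zero set. By B\'ezout's inequality, each $z_i$ satisfies a non-trivial equation over $\R[z_1,\dots,z_k]$ of total degree $d^{O(n)}$, and
\begin{equation}\label{bezout}
[\R(z):\R(z_1,\dots,z_k)]\leq d^{O(n)},\qquad\hh(z)\leq d^{O(n)}\hh(z_1,\dots,z_k).
\end{equation}

\begin{lemma}\label{curve}
Let $a'$ have algebraically independent coordinates. Let $F$ and $c\in\Gamma(a')\cap F^n$ have size at most $N$, where $N\geq d^n$. If $(F,T)$ is $N^{O(n^2)}H$-consistent, then $(F(z),T\cup\{f(c)-f(z)\})$ is $H$-consistent for some $z\in Z(a')$.
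\end{lemma}

\begin{proof}
Let $\beta=f(c)$. If $\beta=f(z)$ with $z\in Z(a')$, then $F(z)=F$ and there is nothing to prove. Assume otherwise. Choose a real $\alpha\notin f(Z(a'))\cup\{\beta\}$ such that $f-\alpha=1+S$ with $S$ an SOS.

Substitute $a'$ for the first $j-1$ variables, and consider
$$\mathcal A=F[v][x_j,\dots,x_n]/(f-v,\partial_{j+1}f,\dots,\partial_nf).$$
Replace the first generator by $f-v-\frac1d\sum_{i>j}x_i\partial_if$. The generators then have leading monomials $x_j^d,x_{j+1}^{d-1},\dots,x_n^{d-1}$, with constant coefficients. So $\mathcal A$ is free over $F[v]$, with a basis of at most $d^n$ monomials. Reduction by the generators does not increase the total degree in $(a',v,x_j,\dots,x_n)$. Hence the matrices of multiplication by the $x_i$, and the matrix $M(v)$ of the trace form, have size $N^{O(1)}$.

On $\Gamma(a')$, the Jacobian of the generators is the function that defines $Z(a')$. Thus, for $\gamma\notin f(Z(a'))$, the fiber $v=\gamma$ is reduced and $M(\gamma)$ is non-singular. For $\gamma\in\{\alpha,\beta\}$, a generic real linear form in $x_j,\dots,x_n$ identifies the fiber algebra with $F[y]/(Q_\gamma)$. Here $Q_\gamma$ is squarefree, and both $Q_\gamma$ and the change of basis have size $N^{O(1)}$.

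Enlarge $T$ so that $M(\alpha)$ and $M(\beta)$ have $T$-diagonalizations of size $N^{O(1)}$. The point $c$ gives a root of $Q_\beta$ in $F$, so $M(\beta)$ has positive signature by Corollary \ref{hermite}. The signature of $M(\alpha)$ is zero. Otherwise, Lemma \ref{root} with $r=0$ would give an $N^{O(1)}$-consistent field containing a point $z$ of the fiber $v=\alpha$, in which $1+S(z)=0$ is a refutation.

By Lemma \ref{ivt}, we can adjoin a root $\xi$ of $\det M$ and add $(\xi-\alpha)(\beta-\xi)$. We have $\xi=f(z)$ for some $z\in Z(a')$, with $F(\xi)=F(z)$, and
$$\beta-\xi=(\xi-\alpha)(\beta-\xi)\,\frac{1+S(z)}{(\xi-\alpha)^2}.$$
The result follows from (R2).
\end{proof}

\begin{lemma}\label{step}
Let $a'$ have algebraically independent coordinates, and let $z\in Z(a')\cap F^n$ with $\partial_jf(z)\neq0$. There is $\bar a\in F^n$, with algebraically independent coordinates beginning with $a'$, such that $f(z)-f(\bar a)=\sum_kp_k^2$ with $p_k\in F$ not all zero and $\hh(\bar a,p)\leq d^{O(1)}(\hh(z)+1)$.
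\end{lemma}

\begin{proof}
Choose $y_j,\dots,y_n$ among $x_1,\dots,x_n$ so that, together with $a'$, they are algebraically independent. Let $u=(0,\dots,0,1,y_{j+1},\dots,y_n)$ and write $f(z+su)=f(z)+\sum_{k=1}^dc_ks^k$. Then $c_1=\partial_jf(z)\neq0$. Define
$$e_k=c_k(-c_1)^{k-2},\qquad W=1+y_j^2+\sum_{k=2}^d(1+e_k^2),\qquad\bar a=z-\frac{c_1}Wu.$$
Since $z$ is algebraic over $\R(a')$, we have $W\neq0$. Moreover, $\R(z,\bar a)$ contains $a',y_j^2,y_{j+1},\dots,y_n$, so the coordinates of $\bar a$ are algebraically independent. Finally, $f(z)-f(\bar a)$ is the square $c_1^2W^{-d}$ times $W^{d-1}-\sum_{k=2}^de_kW^{d-k}$, which equals
$$W^{d-2}(1+y_j^2)+\sum_{k=2}^dW^{d-k}\big[(W^{k-2}-1)(1+e_k^2)+(1-e_k+e_k^2)\big].$$
This is $1$ plus an SOS polynomial of degree at most $2d$ in $y_j,e_2,\dots,e_d$.
\end{proof}

We now fix the parameters. Let $N_j=d^{c_0n(j+1)}$, where $c_0$ is an absolute constant. By \eqref{bezout}, we can take $c_0$ so large that, when $F$ and $a'$ have size at most $N_{j-1}$ and $z\in Z(a')$, both $F(z)$ and the point $\bar a$ of Lemma \ref{step} have size at most $N_j$. All the fields, points and polynomials in the next proof have size at most some $N=d^{O(n^2)}$. Let
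$$L=N^{O(n^2)}=d^{O(n^4)}$$
exceed all losses and thresholds of the preceding lemmas, and of (R1) and (R2), for this $N$. None of them depends on $T$.

\begin{proposition}\label{descent}
Let $0\leq j\leq n$. Let $F$ and $a\in F^n$ have size at most $N_j$, where the coordinates of $a$ are algebraically independent. If $(F,T)$ is $L^{7(n-j)}H$-consistent, then there is $b\in\Omega^n$, with $b_i=a_i$ for $i\leq j$ and $\partial_if(b)=0$ for $i>j$, such that $(F(b),T\cup\{f(a)-f(b)\})$ is $H$-consistent.
\end{proposition}

\begin{proof}
For $j=n$ take $b=a$. Assume the statement for $j$, and let $F,a,T$ satisfy its hypotheses for $j-1$. Let $a'=(a_1,\dots,a_{j-1})$. Let $Q\in F[y]$ be the monic squarefree polynomial whose set of roots is $f(Z(a'))\cup\{f(a)\}$, and let $P$ be as in \eqref{regular}.

By Lemma \ref{signs}(b), add some $T(f(a),\sigma^0)$ to $T$. Then apply Lemma \ref{amplify} to obtain an $H_1$-consistent set $T'$, where $H_1=L^{7(n-j)+5}H$. Call $(z,\sigma)$ {\it admissible} if $z\in Z(a')$ and $(F(z),T'\cup T(f(z),\sigma))$ is $L$-consistent. By Lemma \ref{amplify}(a), this pair is then $H_1$-consistent.

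We use the following construction twice. Let $(F_1,T_1)$ be $H_1$-consistent, with $F\subseteq F_1$ and $T'\subseteq T_1$. Let $\bar a\in F_1^n$ have algebraically independent coordinates beginning with $a'$, and let $F_1$ and $\bar a$ have size at most $N_j$. The inductive assumption gives $c\in\Gamma(a')$ such that we can adjoin $c$ and add $f(\bar a)-f(c)$. Lemma \ref{curve} gives $z'\in Z(a')$ such that we can adjoin $z'$ and add $f(c)-f(z')$. By (R2) and Lemma \ref{signs}(b), there is $\sigma'$ such that
\begin{equation}\label{lower}
T_1\cup T(f(z'),\sigma')\cup\{f(\bar a)-f(z')\}\mbox{ is $L^2$-consistent in }F_1(z').
\end{equation}
In particular, $(z',\sigma')$ is admissible.

First take $(F_1,T_1)=(F,T')$ and $\bar a=a$. If $f(z')=f(a)$, then $\sigma'=\sigma^0$ by (R1). Otherwise, $\iota(\sigma')<\iota(\sigma^0)$ by Lemma \ref{thom}. Thus admissible pairs exist, and if $(z,\sigma)$ is one with the least value of $\iota(\sigma)$, then $\iota(\sigma)\leq\iota(\sigma^0)$.

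Suppose $\partial_jf(z)\neq0$. Take $F_1=F(z)$, $T_1=T'\cup T(f(z),\sigma)$, and $\bar a$ from Lemma \ref{step}. Then
$$f(z)-f(z')=\sum_kp_k^2+\big(f(\bar a)-f(z')\big).$$
By \eqref{lower} and (R1), this element is not zero. By (R2), it can be added to the set in \eqref{lower}. Lemma \ref{thom} gives $\iota(\sigma')<\iota(\sigma)$, which contradicts minimality. Hence $\partial_jf(z)=0$.

Take $b=z$. If $f(z)=f(a)$, we are done. Otherwise, by Lemma \ref{signs}(b), one of $\pm(f(a)-f(z))$ can be added to $T'\cup T(f(z),\sigma)$ with loss $L$. It must be $f(a)-f(z)$, because the other choice would give $\iota(\sigma^0)<\iota(\sigma)$ by Lemma \ref{thom}.
\end{proof}

\begin{theorem}\label{h17}
Let $p\in\R[x_1,\dots,x_n]$ be non-negative on $\R^n$ and of degree at most $d$, where $d\geq2$. There are SOS polynomials $S\neq0$ and $S'$, of degree at most $d^{O(n^5)}$, such that $Sp=S'$. In particular, $p=SS'/S^2$ is a sum of squares of rational functions of degree at most $d^{O(n^5)}$.
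\end{theorem}

\begin{proof}
Increasing $d$ by a bounded factor, we may assume that $d\geq6$ is even and $\deg p<d$. First let $f$ be as in Lemma \ref{generic} and positive on $\R^n$. Suppose that $(F_0,\{-f(x)\})$ is $4dL^{7n}$-consistent. Proposition \ref{descent}, with $j=0$ and $a=x$, gives a critical point $b$ of $f$ such that $(F_0(b),\{-f(x),f(x)-f(b)\})$ is $4d$-consistent.

Since $f$ has finitely many critical points, $b\in\mathbb C^n$. Since $1+i^2=0$ is a refutation, $b\in\R^n$. Then $f(b)$ is a non-zero square, and $f(b)+(f(x)-f(b))+(-f(x))=0$ gives a contradiction by (R1).

So there is a refutation $1+\sum_kp_k^2-f\sum_kq_k^2=0$ in $F_0$ of height at most $4dL^{7n}=d^{O(n^5)}$. Clearing a common denominator, we obtain the statement for $f$. The multiplier is not zero, because $-1$ is not a sum of squares in $F_0$.

For each $\varepsilon>0$, apply this to $f=\sum_ix_i^d+1+p/\varepsilon+f_2$, where $f_2$ has degree less than $d$, is small, and is chosen so that Lemma \ref{generic} applies. Then $\varepsilon f\to p$ as $\varepsilon\to0$. Normalize the multipliers to have norm one, and pass to a convergent subsequence. The cone of SOS polynomials of bounded degree is closed, and the result follows.
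\end{proof}

For fixed $n$, Theorem \ref{h17} shows that non-negativity of $p$ is equivalent to the feasibility of a semidefinite program whose dimensions are polynomial in $d$. Its unknowns are the Gram matrices of $S$ and $S'$, the first one with trace one.

\section{The Positivstellensatz}

We first remove the zeros of the denominator by averaging over small displacements.

\begin{lemma}\label{unit}
If $p\geq1$ on $\R^n$ and $\deg p\leq d$, where $d\geq2$, then $Sp=1+S'$ for some SOS polynomials $S,S'$ of degree at most $d^{O(n^5)}$.
\end{lemma}

\begin{proof}
By Theorem \ref{h17}, $R(p-1)$ is SOS for some SOS polynomial $R\neq0$ of degree $d^{O(n^5)}$. Let $q^2\neq0$ be one of the squares in $R$, and let $e=\deg q$. Let $\rho=(1+\|x\|^2)^d$. For $w\in\R^n$, denote the substitution $x\mapsto x+w/\rho$ by a subscript $w$.

The polynomial $\rho^d(\frac12+p-p_w)$ has degree at most $2d^2$ and tends to $\rho^d/2$ as $w\to0$. Since $\rho^d$ has a positive definite Gram matrix, this polynomial is SOS for small $w$. Therefore
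$$R_wp=R_w(p_w-1)+R_w\big(\tfrac12+p-p_w\big)+\tfrac12R_w$$
is $q_w^2/2$ plus an SOS in the ring $\R[x][1/\rho]$.

The span of the $q_w$, for small $w$, contains every coefficient of $q_w$ as a polynomial in $w$. In particular, $\rho^{-e}=\sum_k\lambda_kq_{w_k}$ for some real $\lambda_k$ and small $w_k$. By Lagrange's identity, $\|\lambda\|^2\sum_kq_{w_k}^2-\rho^{-2e}$ is SOS. Hence $2\|\lambda\|^2(\sum_kR_{w_k})p$ is $\rho^{-2e}$ plus an SOS. Multiply by an even power of $\rho$, with exponent $O(\deg R+d)$, that clears all denominators. Every non-negative power of $\rho$ is $1$ plus an SOS, which gives the result.
\end{proof}

\begin{theorem}\label{psatz}
Consider a system of $m$ conditions
$$f_i(x)=0,\qquad g_j(x)\geq0,\qquad w_l(x)\neq0,$$
given by real polynomials in $n$ variables of degree at most $d$, where $d\geq2$. Let $w=\prod_lw_l$. The system has no real solution if, and only if, there is an identity
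\begin{equation}\label{certificate}
w^{2e}+\sum_JS_Jg^J+\sum_i\varphi_if_i=0,
\end{equation}
with an integer $e\geq0$, SOS polynomials $S_J$ and polynomials $\varphi_i$, in which every term has degree at most $d^{O((n+m)^6)}$.
\end{theorem}

\begin{proof}
At a solution, the left-hand side of \eqref{certificate} would be positive. Conversely, if there is no solution, then
$$p=\sum_if_i^2+\sum_j(g_j-y_j^2)^2+\sum_l(z_lw_l-1)^2$$
is a positive polynomial of degree at most $2d+2$ in $\nu\leq n+m$ variables $X=(x,y,z)$.

Let $\mu(t)=\min\{p(X)\mid\|X\|^2\leq t\}$. By elimination of one block of quantifiers \cite[Chapter 14]{bpr}, the set $\{(t,v)\mid\exists X:\ \|X\|^2\leq t,\ p(X)\leq v\}$ is described by finitely many polynomials of degree at most $k=d^{O(\nu)}$. At each boundary point $(t,\mu(t))$, a non-zero one of them vanishes, say $G$. Dividing by a power of $v$, we may assume $G(t,0)\not\equiv0$. As $\mu$ is bounded, $|G(t,0)|\leq C\mu(t)t^k$ for such $t\geq1$, with $C$ independent of $t$. Hence $\gamma(1+\|X\|^2)^kp\geq1$ on $\R^\nu$ for some $\gamma>0$.

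Lemma \ref{unit} now gives $1+S'=\varphi p$, with $S'$ an SOS and degrees $d^{O(\nu^6)}$. Substitute $z_l=1/w_l$ and multiply by a power $w^{2e}$ that clears the denominators. (If $w=0$, the theorem is trivial.) Reduce modulo the polynomials $y_j^2-g_j$, and take the coefficient of $1$ in the basis $\{y^J\}$. Then $p$ becomes $\sum_if_i^2$, and a square $(\sum_Ja_Jy^J)^2$ becomes $\sum_Ja_J^2g^J$. This gives \eqref{certificate}, and the degrees have grown by a factor $(md)^{O(1)}$.
\end{proof}

By Tarski's principle, Theorems \ref{h17} and \ref{psatz} hold with the same bounds over every real closed field. The following known example (see \cite{gv}) shows that one exponential is unavoidable in Theorem \ref{psatz}.

\begin{example}
Consider the system $x_1\neq0$, $x_n=0$, and $x_{i+1}=x_i^d$ for $i<n$. Substitute $x_i=t^{d^{i-1}}$ in \eqref{certificate}. Then $t^{2e}$ plus an SOS is divisible by $t^{d^{n-1}}$, so $2e\geq d^{n-1}$.
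\end{example}

\section{Application to Yuan's Lemma and Second-order Conditions}

The number of matrices in a second-order condition may be exponential in the number of constraints. For this reason, we give a bound in which it appears only through its logarithm.

\begin{theorem}\label{yuanext}
Let $A_1,\dots,A_m\in\R^{n\times n}$, $m\geq2$, be a set of symmetric matrices of rank at most $r$, $r\geq1$, and let $q_i(x)=x^\top A_ix$. Let $K=\{x\mid\ell_j(x)\geq0,\ j=1,\dots,s\}$, where the $\ell_j$ are linear forms. Then $\max_iq_i(x)\geq0$ for all $x\in K$ if, and only if, there is an identity
\begin{equation}\label{yuancert}
w^2+\sum_{I,J}S_{I,J}\,(-q)^I\ell^J=0,
\end{equation}
where $w$ is a monomial in $q_1,\dots,q_m$, the $S_{I,J}$ are SOS, and every term has degree at most $2^{O((n+s+r\log m)^7)}$.
\end{theorem}

\begin{proof}
The identity rules out any $x\in K$ with all $q_i(x)<0$. Conversely, suppose that there is no such $x$. The vectors $-q(x)$ lie in a subspace of dimension at most $r$, so they have at most $(2m+1)^r$ sign patterns, zeros included. For $x\in K$, at most half of the products $(-q(x))^I$ are positive. By random choice, there are $k=O(r\log m)$ products $g_a=(-q)^{I_a}$ that are never all positive on $K$. Apply Theorem \ref{psatz} to the system $g_a\geq0$, $g_a\neq0$, $\ell_j\geq0$, which has $2k+s$ conditions of degree at most $2m$.
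\end{proof}

If $\sum_it_iA_i$ is positive semidefinite with $t\geq0$ and $t_1>0$, as in Yuan's Lemma, then $S+\sum_it_i(-q_i)=0$ for an SOS $S$. Multiplying by $-q_1/t_1$ gives \eqref{yuancert} in degree $4$.

\begin{example}
Let $q_1=x_2x_3$, $q_2=x_1x_3$, $q_3=x_1x_2$ and $K=\R^3$. Every convex combination of the matrices is non-zero and has zero trace, so it is indefinite. However, $(q_1q_2q_3)^2+(x_1x_2x_3)^2(-q_1)(-q_2)(-q_3)=0$, which certifies that the maximum is non-negative.
\end{example}

Now consider the problem
\begin{equation}\label{nlp}
\begin{array}{ll}\mbox{Minimize}&f(x),\\\mbox{subject to}&h(x)=0,\quad g(x)\leq0,\end{array}
\end{equation}
with twice continuously differentiable $f:\R^n\to\R$, $h:\R^n\to\R^{p_1}$ and $g:\R^n\to\R^{p_2}$. The critical cone at a feasible point $x^*$ is the set of directions $u$ with $\nabla f(x^*)^\top u=0$, $\nabla h_i(x^*)^\top u=0$ for all $i$, and $\nabla g_i(x^*)^\top u\leq0$ for all active $i$.

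\begin{corollary}
Let $x^*$ be a local minimizer of \eqref{nlp} at which the Mangasarian-Fromovitz constraint qualification holds. Let $A_1,\dots,A_m$ be the Hessians of the Lagrangian at the vertices of the Lagrange multiplier set, and let $K$ be the critical cone. Then \eqref{yuancert} holds in degree at most $2^{(n+p_1+p_2+1)^{O(1)}}$.
\end{corollary}

\begin{proof}
The multiplier set is a non-empty polytope, and for each $u\in K$ some multiplier makes the Hessian of the Lagrangian non-negative at $u$ \cite{bs}. As observed in \cite{haeser}, this multiplier can be taken to be a vertex. A multiplier is determined by its $p_2$ inequality components, and a vertex by their support. Hence $m\leq2^{p_2}$, and the matrices have rank at most $p_2+1$. The result follows from Theorem \ref{yuanext}, repeating the matrix if $m=1$.
\end{proof}

\section{Conclusions}

We proved single exponential degree bounds for Hilbert's 17th problem and for the Positivstellensatz. They are polynomial in the degree of the data when the numbers of variables and conditions are fixed. As a consequence, the certificate in Yuan's Lemma has a substitute of controlled degree for all matrix sets.

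The exponents were not optimized, and the bounds are not meant for computation. Our certificates have real coefficients, and we do not estimate their bit size. Two questions are left open: whether an exponential dependence on $n$ is necessary in Theorem \ref{h17}, and whether the degree in Theorem \ref{yuanext} can be made polynomial in $n$ and $m$ when the rank is fixed and $K=\R^n$.

\end{document}
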